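# The Worst-Case Exponent of InsideOut Is Optimal among Deterministic Polylogarithmic-Depth Algorithms, Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

The InsideOut algorithm of Abo Khamis, Ngo and Rudra evaluates a functional aggregate query (FAQ) without free variables in time $\tilde O(N^k)$, given a variable ordering of FAQ-width $k$. Matching lower bounds usually rest on hypotheses that already specify an exact exponent, such as SETH.

We show that for deterministic parallel algorithms, FPT ≠ W[1] suffices. Under this assumption, for every rational $k>1$ and every $\varepsilon>0$, no deterministic PRAM evaluates all quantified conjunctive queries $\varphi$ of width at most $k$ with $\mathrm{poly}(|\varphi|)N^{k-\varepsilon}$ processors in time $\mathrm{poly}(|\varphi|,\log N)$. InsideOut attains exponent $k$ in parallel. For queries with SUM, MAX and MIN, we prove the same lower bound in data complexity, against efficiently constructible plans made of a constant number of sorts, scans and arithmetic operations.

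The proof writes any low-depth computation as an FAQ of width $k$, with no loss in the exponent. A faster evaluator can then be applied repeatedly to its own execution.

## 1 Introduction

### 1.1 Motivating examples

**Example 1.1 (Cycles).** The Boolean triangle and four-cycle queries have FAQ-widths $3/2$ and $2$. Matrix multiplication decides the first in time $O(N^{1.41})$, and partitioning by degree decides the second in time $O(N^{3/2})$ [3]. Both techniques parallelize well. Could such techniques improve on InsideOut for every query of these widths?

**Example 1.2 (Two tokens).** Two players move a pair of tokens $x,y$ for $T$ rounds. In each round the first player picks $c_1$ and the second picks $c_2$. The tokens and a shared control state $s$ then move according to
$$R(x,s,c_1,c_2,x',s')\wedge R'(y,s,c_1,c_2,y',s').$$
Whether the first player can force a given final condition on each token is a quantified conjunctive query of width at most $2$. InsideOut tabulates all pairs of token positions in every round. We show that saving a factor $N^{0.01}$ deterministically, in polylogarithmic depth and with polynomial dependence on $T$, would imply FPT = W[1].

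### 1.2 The queries

An FAQ without free variables [1] is an expression
$$\varphi=\bigoplus\nolimits^{(1)}_{x_1}\cdots\bigoplus\nolimits^{(n)}_{x_n}\ \bigotimes_{S}\psi_S(x_S).$$
Each aggregate either equals $\otimes$ or forms a commutative semiring with it. We use two settings.

- **Boolean.** The product is $\wedge$, and the aggregates are $\exists$ and $\forall$.
- **Numeric.** The product is multiplication on $\mathbb N$, and the aggregates are $\sum$, $\max$ and $\min$. Here $\min$ skips absent entries, so $\min(0,x)=x$. All three are semiring aggregates.

Fix a hypergraph $H=(V,\mathcal E)$ without isolated vertices, whose fractional edge cover number is $k=\rho^*(H)>1$. Every rational $p/q>1$ arises in this way: take the intervals of length $q$ in $\mathbb Z_p$.

**Definition 1.3 (Ladders).** For $0\le t\le T$, let $z^t$ consist of variables $x^t_v$ for $v\in V$ and a variable $s^t$. Write $z^t_E=(x^t_E,s^t)$. The *ladder* of height $T$ over $H$ is
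$$\Lambda_T=\bigoplus_{z^T}\operatorname*{Agg}_{c^T}\bigoplus_{z^{T-1}}\cdots\operatorname*{Agg}_{c^1}\bigoplus_{z^0}\ \prod_{E\in\mathcal E}\Big(\psi^{\rm top}_E(z^T_E)\,\psi^{\rm bot}_E(z^0_E)\prod_{t=1}^T\psi_{t,E}(z^t_E,c^t,z^{t-1}_E)\Big).$$
In the *Boolean ladder*, $\bigoplus=\exists$ and $\operatorname{Agg}_c=\exists c_1\forall c_2$. In the *numeric ladder*, $\bigoplus=\sum$ and $\operatorname{Agg}_c=\min_{c_1}\max_{c_2}\sum_{c_3}$.

Ladders have size $O(T)$, bounded arity, and FAQ-width at most $k$ (Lemma 4.1). Example 1.2 corresponds to two disjoint singleton edges.

### 1.3 Input representation and machine model

A database has *size at most $N$* if each factor has at most $N$ nonzero entries, each value is at most $N$, and each domain is an initial segment of $\mathbb N$ with at most $N$ elements. Its *listing* gives the domain sizes and then $N$ rows per factor. The nonzero entries come first, in sorted order, and rows of zeros fill the remainder.

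Our model is a version of Blelloch's vector model [7].

**Definition 1.4.** A *vector program* has a *vector length* $P\ge2$ and a *word length* $w$. It is a sequence of $r$ instructions, and $r$ is its *depth*. Each instruction creates a vector of $P$ words, which is one of the following:

- a constant vector, or the vector $(0,1,\dots,P-1)$;
- a given table $I$, truncated or padded with zeros;
- the entrywise result of addition, subtraction, multiplication, integer division, comparison, a shift or a bitwise operation on earlier vectors;
- the prefix sums of an earlier vector (a *scan*);
- an earlier vector in sorted order.

Arithmetic is modulo $2^w$, and we require $2^w>\max(P,|I|)$. A program together with a table is a *computation*. Its *output* is the last vector, and its *answer* is the lowest bit of the first output entry.

A *plan* for $\varphi$ and $N$ is a program that, given the listing of any database of size at most $N$, has the value of $\varphi$ as its first output entry.

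A plan may inspect and combine the bits of its input freely. It need not follow a variable ordering or confine itself to semiring operations.

### 1.4 Paper organization

Section 2 states the results and Section 3 discusses related work. Section 4 collects basic facts, including the upper bound. Section 5 writes computations as ladders, and Section 6 proves the lower bounds.

## 2 Summary of contributions

### 2.1 Conceptual contribution

Abo Khamis, Ngo and Rudra explain several classical algorithms, including the FFT, as InsideOut applied to a suitable FAQ. We show that every deterministic low-depth decision algorithm with a sufficiently short input has such an explanation.

Specifically, consider a computation of vector length $P$, with depth and word length $P^{o(1)}$ and at most $P^{1/k}$ input words. It becomes a ladder of height $P^{o(1)}$ on a database with $N^k\le P^{1+o(1)}$ (Theorem 5.4).

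### 2.2 Main technical contributions

In all statements, $H$ and $k>1$ are as above, and $\varepsilon>0$ is arbitrary.

**Theorem 2.1 (Polylogarithmic depth).** Suppose an algorithm, given $T$ and $N$, constructs a plan for the Boolean ladder $\Lambda_T$ such that

- the construction time, depth and word length are $(T\log N)^{O(1)}$, and
- the vector length is $T^{O(1)}N^{k-\varepsilon}$.

Then FPT = W[1]. Moreover, 3-SAT on $n$ variables is solvable in time $2^{O(n^{1-\gamma})}$ for some $\gamma>0$.

The second theorem permits any computable dependence on the query.

**Theorem 2.2 (Data complexity).** Let $f$ be computable. Suppose an algorithm constructs, in time $(\log N)^{f(T)}$, a plan for the numeric ladder $\Lambda_T$ of depth at most $f(T)$, word length at most $f(T)\log N$, and vector length at most $f(T)N^{k-\varepsilon}$. Then FPT = W[1].

InsideOut meets both hypotheses with $\varepsilon=0$ (Proposition 4.3), so both theorems are tight.

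The nonuniform assumption W[1] ⊄ nu-FPT says that there is no constant $D$ such that $h$-Clique has an $O(n^D)$-time algorithm for every fixed $h$. It gives stronger conclusions.

**Theorem 2.3.** Assume W[1] ⊄ nu-FPT.

(a) For every $C$ there is $\delta>0$ such that Boolean ladders have no plans with construction time, depth and word length $O(T^CN^\delta)$ and vector length $O(T^CN^{k-\varepsilon})$.

(b) There is a single numeric ladder $\Lambda_T$ that has no plans with construction time $(\log N)^{O(1)}$, depth $O(1)$, word length $O(\log N)$ and vector length $O(N^{k-\varepsilon})$.

### 2.3 Highlights of the corollaries

PRAMs below are deterministic priority CRCW machines with the word operations of Definition 1.4 and efficiently computable resource bounds.

**Corollary 2.4.** Unless FPT = W[1], no PRAM evaluates all Boolean FAQs of width at most $k$ with $\mathrm{poly}(|\varphi|)N^{k-\varepsilon}$ processors, and with time and word length $\mathrm{poly}(|\varphi|,\log N)$. This holds for every rational $k>1$, even when an ordering of width at most $k$ is supplied.

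For unrestricted sequential evaluators we obtain a transfer theorem.

**Corollary 2.5.** Let $\varepsilon\le k-1$, and suppose Boolean ladders can be evaluated in sequential time $T^{O(1)}N^{k-\varepsilon}$. Consider any PRAM decision algorithm that uses $P\ge n^k$ processors on $n$ input words, with time and word length $P^{o(1)}$. The same problem can then be solved in sequential time $P^{1-\varepsilon/k+o(1)}$.

Thus exponent $k$ is optimal for sequential evaluators as soon as one such parallel algorithm, for any problem, has the best possible sequential exponent. Dynamic programming for TSP and meet-in-the-middle for Subset Sum are two candidates.

## 3 Related work

### 3.1 Lower bounds for queries

Chen and Dalmau [9] and Durand and Mengel [10] identify tractable classes of quantified and counting queries under W[1]-type assumptions. These results distinguish bounded from unbounded width. They do not determine the exponent at a given width.

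Exact exponents are known under quantitative hypotheses. For integer $k$, the $k$-Orthogonal-Vectors problem is expressed by the width-$k$ query $\exists x_1\cdots\exists x_k\forall y\exists z\bigwedge_iR_i(x_i,y,z)$; see [12, 19] for related results. Lampis [17] proves equivalences between improving several dynamic programs and refuting a pathwidth version of SETH. The paper [26] gives equivalences of this kind for fragments of bounded-variable logic. All these results cover sequential algorithms. Theorems 2.1–2.3 restrict the depth, but derive the exact exponent from a qualitative assumption. For recent work on doing without ETH, see [16, 18].

Rossman [23] and Amano [4] prove unconditional lower bounds for clique and hyperclique queries on $\mathrm{AC}^0$ circuits. Those circuits cannot count or sort. Keppeler, Schwentick and Spinrath [15] give nearly work-efficient constant-time PRAM algorithms for joins.

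### 3.2 Self-improvement

The idea of applying a hypothetical algorithm to itself is not ours. Paturi and Pudlák [22] use it to amplify the success probability of polynomial-time algorithms for Circuit-SAT. Salamon and Wehar [24] and Williams [25] use it to show that certain fast algorithms for circuit problems would refute ETH. Our contribution is the exponent-preserving simulation that lets any polynomial saving over InsideOut, at any rational width above one, start such an iteration.

### 3.3 Logic and parallel computation

Immerman [14] relates first-order variables to PRAM processors, with a constant-factor loss in the exponent. Our iteration cannot afford that loss.

We use several classical ingredients: memory access by sorting [20], a multiway version of Batcher's merge [6, 11], and the dual linear program behind the worst-case instances of Atserias, Grohe and Marx [5].

## 4 Preliminaries

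We write $[m]=\{0,\dots,m-1\}$. Hidden constants may depend on $H$.

### 4.1 FAQ-width

The width of an ordering is defined in [1] by eliminating variables from last to first. Let $U_j$ be the union of the current hyperedges containing variable $j$. If $j$ has a semiring aggregate, these hyperedges are replaced by $U_j\setminus\{j\}$. If it has a product aggregate, $j$ is deleted from each of them.

The width is the largest $\rho^*(U_j)$ over semiring variables $j$, where covers use the original hyperedges. The width of a query is the minimum over equivalent orderings.

**Lemma 4.1.** The written ordering of $\Lambda_T$ has width at most $k$.

*Proof.* Call the variables of $z^t,c^t,z^{t-1}$ the *window* $Z_t$. Initially every hyperedge lies in a window. Suppose this still holds when $j$ is eliminated, and take the largest $t$ with $j\in Z_t$. If $j$ also lies in $Z_{t-1}$, then the remaining variables of $Z_{t-1}$ belong to $z^{t-1}$, hence to $Z_t$. So $U_j\subseteq Z_t$, and the invariant persists.

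Give $\psi_{t,E}$ the weight of $E$ in an optimal fractional edge cover of $H$. This covers every $x^t_v$ and $x^{t-1}_v$. The other variables of $Z_t$ receive weight $k>1$. ∎

### 4.2 Standard operations

A *lookup* takes records with distinct keys and a collection of query keys. It returns to each query the record with the largest key not exceeding its own. Reading a vector at computed positions is a special case.

**Lemma 4.2.**

(a) A program can be emulated at any larger vector length and word length, with a constant-factor increase in depth.

(b) After increasing both lengths by constant factors, a lookup takes $O(1)$ instructions.

(c) A fixed PRAM program with $P$ processors, $r$ steps, $w$-bit words and input $I$ becomes a vector program of depth $O(r)$, vector length $O(Pr+|I|)$ and word length $O(w+\log(Pr+|I|))$.

*Proof.* For (a), reduce results modulo the old word range, and set unused entries to the largest word before sorting.

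For (b), pack the fields of a record into one word. Any permutation given by target positions is then a sort. Sort the records and replace the contents of each by their difference from the preceding contents, keeping the key. Sort records and queries together, with records first on ties. A scan to which queries contribute zero delivers the answers. A final sort returns them to their original positions.

For (c), keep each processor register in a vector. Keep a log of the input and all writes, keyed by address, time and priority. A read is a lookup of the last log entry for its address. ∎

### 4.3 InsideOut as a plan

**Proposition 4.3.** A Boolean or numeric FAQ with a given ordering of width $k\ge1$ has plans of depth $\mathrm{poly}(|\varphi|)$, word length $\mathrm{poly}(|\varphi|)\log N$ and vector length $\mathrm{poly}(|\varphi|)N^k$. They are constructible in time $\mathrm{poly}(|\varphi|,\log N)$.

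*Proof.* Any tuple, together with its intermediate value, fits in a word. To eliminate a semiring variable $j$, first join the projections $R_S$ onto $U_j$ of the supports of the input factors. Assignments outside this join contribute zero.

Build the join one variable at a time. Let $J$ be the join of the projections onto the variables handled so far. For each $\mathbf x\in J$, look up its possible extensions in every $R_S$ containing the next variable, and copy the shortest list. Scans allocate the space, and further lookups discard invalid candidates.

Let $\lambda$ be an optimal fractional cover of $U_j$. The number of candidates is at most
$$\sum_{\mathbf x\in J}\prod_S|R_S\ltimes\mathbf x|^{\lambda_S}\le\prod_S|R_S|^{\lambda_S}\le N^k.$$
The first displayed inequality is the query decomposition lemma of [21].

Now look up the current factor values, multiply them, and group the rows by sorting. Sums use scans, while $\exists$, $\max$ and $\min$ use sorts. A universal variable is eliminated from each factor separately, by comparing group sizes with its domain size. ∎

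## 5 Writing a computation as an FAQ

Fix a computation $(\Pi,I)$ with parameters $r,P,w$, and a power of two $B\ge2$. Put
$$u=Brw,\qquad W=\max(P,|I|^k).$$

By linear programming duality there are rational weights $\mu_v\ge0$ with $\sum_v\mu_v=k$ and $\sum_{v\in E}\mu_v\le1$ for every edge $E$. By optimality, equality holds for some edge $E_0$. Fix a positive integer $p$ for which every $p\mu_v/k$ is an integer.

Let $d$ be the least multiple of $p$ with $B^d\ge W$, and let $\ell=d/k$. Then $\ell$ is an integer, $d=O(w)$, and
$$|I|\le B^\ell\le B^pW^{1/k}.\tag{1}$$

Each factor will see at most $\ell$ of the $d$ base-$B$ digits of an address. We therefore arrange for every wire of the computation to depend on only one digit.

### 5.1 Cube circuits

A *node* is a tuple $x\in[B]^d$, identified with its address $\sum_ix_iB^i$. Its coordinate positions are called *axes*.

**Definition 5.1.** A *cube circuit* with $S$ *types* has a gate $(x,s)$ for every node $x$ and every $s\in[S]$. There are two kinds of type.

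- An *input type* specifies a bit position. Gate $(x,s)$ holds that bit of $I(x\bmod B^\ell)$, where missing entries are zero.
- An *inner type* has an axis $i(s)$. For each digit $y$, it specifies a threshold and a list of signed pairs $(y',s')$ with $s'<s$. When $x_{i(s)}=y$, gate $(x,s)$ applies this threshold to the gates $(x[i(s)\leftarrow y'],s')$, negating them as the signs indicate.

The *depth* is the length of the longest chain of references between types.

We use the following published fact. Addition, subtraction, multiplication, division, comparison, iterated addition and sorting have constant-depth, polynomial-size threshold circuits, constructible in polynomial time [8, 13]. The same holds for shifts, bitwise operations and selection by an index.

**Lemma 5.2.** In time $u^{O(1)}$ one can construct a cube circuit of depth $O(rd^3)$ in which a designated gate holds the answer of $(\Pi,I)$. In particular, the number of types and all list lengths are $u^{O(1)}$.

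*Proof.* Store entry $x$ of every vector at node $x$, using one type per bit.

*Local steps.* In a local step we choose at most two axes. Every node reads $O(1)$ words from each node that agrees with it on the other axes. It then applies a constant-depth threshold circuit of size $(Bw)^{O(1)}$ to these words and its own address. All nodes use the same circuit.

Such a step adds $(Bw)^{O(1)}$ types and constant depth. The words are copied along one axis and then the other, using one-element lists. An address bit is a gate with an empty list and a threshold of zero or one, depending on the relevant digit. Gates of the local circuit use $y'=y$.

Constants, indices and entrywise operations each take one local step. Loading $I$ takes one step, which zeroes the addresses beyond the table.

*Scans.* Process the axes $i=0,\dots,d-1$. Before step $i$, each node holds two sums over the subcube of nodes agreeing with it on axes $i,\dots,d-1$: the total, and the prefix sum ending at that node. The node reads the $B$ totals along axis $i$. It adds those with smaller digit to its prefix sum, and sums all of them to obtain the new total. This takes $d$ steps.

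*Sorting.* First put the largest word at all addresses at least $P$. We define a procedure $\mathrm{Merge}(i,j)$, acting simultaneously in every subcube where only axes $i,\dots,j$ vary. It assumes that the $B$ runs obtained by fixing digit $j$ are sorted, and it sorts the subcube.

If $j\le i+1$, one local step suffices. Otherwise it does the following.

1. Call $\mathrm{Merge}(i+1,j)$. This sorts each *column* obtained by fixing digit $i$. The call is valid because subsequences of sorted runs are sorted.
2. Divide the subcube into blocks of $B^2$ consecutive positions. Sort each pair of blocks $(2m,2m+1)$, and then each pair $(2m+1,2m+2)$.

All operations sort fixed sets of positions, so it suffices to check inputs of zeros and ones. A sorted run with $z$ zeros contributes $\lfloor z/B\rfloor$ or $\lceil z/B\rceil$ zeros to each column. Hence, for some $Z$, every column has between $Z$ and $Z+B$ zeros. After step 1, the first $ZB$ positions hold zeros, and all positions from $(Z+B)B$ onward hold ones. The interval between them meets at most two adjacent blocks. Step 2 therefore finishes the sort.

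To implement step 2, each node first fetches the word at the same offset in the next block and in the previous block. Incrementing a block number is a composition of at most $d$ permutations, each changing one digit. Indeed, proceed from its highest digit to its lowest, and increment a digit modulo $B$ exactly when all lower digits of the block number equal $B-1$. Moving words by one such permutation, or by its inverse, is a local step. One further step along axes $i,i+1$ sorts the appropriate $2B^2$ words and selects the node's word.

Thus Merge uses $O(d^2)$ local steps. Running $\mathrm{Merge}(0,j)$ for $j=0,\dots,d-1$ sorts the whole cube in $O(d^3)$ steps. ∎

### 5.2 From cube circuits to ladders

**Lemma 5.3.** In either setting, the circuit of Lemma 5.2 yields a ladder $\Lambda_T$ and a database of size at most $N=B^\ell u^{O(1)}$ whose value modulo $2$ is the answer of $(\Pi,I)$. Here $T=u^{O(1)}$, and in the numeric setting $T=O(rd^3)$.

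*Proof.* We normalize the gates, express their evaluation by aggregates, and then define the factors.

*Normalizing the gates.* Give every type a complementary type. The complement of "at least $\theta$ of $m$ inputs" is "at least $m-\theta+1$ of their complements". Hence negations are needed only in input types. Add constant input types $\top$ and $\bot$.

Let $M$ be the least positive even upper bound on the list lengths. To a list with threshold $\theta$, append $M+1-\theta$ copies of $\top$, and fill it with $\bot$ to length $2M+1$. Every inner gate is now a majority gate. Give each input type an arbitrary axis, and regard an input gate as the majority of $2M+1$ copies of itself. These self-references do not count toward depth.

*Successors.* We define a successor $g\cdot c$ for each gate $g$ and each value $c$ of the choice variables.

In the Boolean setting, expand each inner majority gate using
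$$\mathrm{Th}_\theta(g_1,\dots,g_m)=\mathrm{Th}_\theta(g_1,\dots,g_{m-1})\vee\big(g_m\wedge\mathrm{Th}_{\theta-1}(g_1,\dots,g_{m-1})\big),$$
where $\mathrm{Th}_\theta$ means "at least $\theta$". This replaces a type by $O(M^2)$ types with the same axis. Each inner gate now has the form $(g_{00}\wedge g_{01})\vee(g_{10}\wedge g_{11})$. Put $g\cdot(c_1,c_2)=g_{c_1c_2}$, and put $g\cdot c=g$ for input gates.

In the numeric setting, let $c_1,c_2\in\{0,1\}$ and $c_3\in[2M+1]$. Define:

- $g\cdot(0,0,c_3)$ is input number $c_3$ of $g$;
- $g\cdot(0,1,c_3)$ is $\top$ if $c_3<M$, and $\bot$ otherwise;
- $g\cdot(1,c_2,c_3)$ is $\top$ if $c_3\le M$, and $\bot$ otherwise.

Constant gates are taken at the node of $g$.

In both settings, $(x,s)\cdot c$ has the form $(x[i(s)\leftarrow y'],s')$, where $(y',s')$ depends only on $s$, $x_{i(s)}$ and $c$. Let $S$ be the final number of types, $T$ the final depth, and $\mathcal C$ the set of choices. Then $S,|\mathcal C|=u^{O(1)}$, and $T$ satisfies the stated bounds.

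*Evaluation.* Let $F_0$ give input gates their values and all other gates zero. Obtain $F_t$ by applying every gate's rule to $F_{t-1}$. Input gates keep their values, and by induction on depth $F_T$ is correct at every gate.

Put $G_0=F_0$ in the Boolean setting and $G_0=2+F_0$ in the numeric setting. Define
$$G_t(g)=\operatorname*{Agg}_c\,G_{t-1}(g\cdot c).\tag{2}$$
In the Boolean setting, $G_t=F_t$.

In the numeric setting, we claim that $G_t=o_t+F_t$ for a positive even constant $o_t$. Suppose this holds at time $t-1$, and that $m$ inputs of $g$ have $F_{t-1}=1$. All values in (2) are positive, so $\min$ skips nothing. We obtain
$$G_t(g)=(2M+1)o_{t-1}+\min\big(\max(m,M),M+1\big)=(2M+1)o_{t-1}+M+F_t(g).$$
Since $M$ is even, the claim follows. Thus $G_T\equiv F_T\pmod 2$ in both settings.

*The factors.* Assign $d\mu_v/k$ axes to each vertex $v$, giving the $\ell$ lowest axes to the vertices of $E_0$. Let $x^t_v$ range over the digit tuples on its axes, and let $s^t$ range over the types. An assignment to $z^t$ is then a gate. If a domain has only one value, we may add a second on which all incident factors vanish.

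Let $\psi_{t,E}(x_E,s,c,x'_E,s')$ be the indicator of the following condition.

- If axis $i(s)$ belongs to a vertex of $E$, then $(x'_E,s')$ results from $(x_E,s)$ by the successor rule for $c$.
- Otherwise, $x'_E=x_E$.

Every vertex lies in an edge. Hence the product of these factors over $E$ is the indicator of $(x',s')=(x,s)\cdot c$.

The function $G_0$ depends only on $z_{E_0}$. Use it as $\psi^{\rm bot}_{E_0}$, and set the other bottom factors to one. Let $\psi^{\rm top}_E$ indicate agreement with the designated gate on $z_E$.

Each $x_E$ takes at most $B^\ell$ values, and $(x_E,s,c,s')$ determines at most one nonzero row of $\psi_{t,E}$. The database therefore has size at most
$$N=B^\ell S^2|\mathcal C|.$$

Finally, evaluate the ladder from the inside. Factors of higher levels can be pulled out of the aggregates, by distributivity for semiring aggregates and by idempotence for $\forall$. The aggregate over $z^{t-1}$ selects the unique successor, so level $t$ computes (2). The top factors select $G_T$ at the designated gate. ∎

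### 5.3 Analysis

To iterate the construction, we need a description of the database that is much shorter than its listing. A program that generates the listing serves this purpose.

**Theorem 5.4 (Simulation).** There is a constant $a\ge1$, depending only on $H$, with the following property in both settings. From $(\Pi,I)$ and $B$ one can construct, in time $u^a(|I|+1)$, integers $T,N$ and a computation $(\Gamma,I')$ such that:

1. $\Gamma$ outputs the listing of a database of size at most $N$, on which the value of $\Lambda_T$ modulo $2$ is the answer of $(\Pi,I)$.
2. $N\le u^aW^{1/k}$, $T\le u^a$, and $|I|\le|I'|\le|I|+u^a$.
3. $\Gamma$ has depth $O(1)$, vector length $O(TN)$ and word length $O(w+\log(TN))$.
4. In the numeric setting, $T\le ar(1+\log_BW)^3$.

*Proof.* Use the database of Lemma 5.3. The bounds on $N$ and $T$ follow from that lemma, (1), and $d\le\log_BW+p$.

To form $I'$, append to $I$ the axis of each type, the description of each input type, and the successor table $(s,y,c)\mapsto(y',s')$. These occupy $O(SB|\mathcal C|)=u^{O(1)}$ words. In particular, $|I'|=O(N)$.

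To generate $\psi_{t,E}$, each entry of a vector decodes its index as a candidate $(x_E,s,c,s')$, using $O(1)$ divisions. It looks up $i(s)$. If that axis belongs to $E$, it extracts the digit and looks up the successor. This determines $x'_E$ and whether the row is present. Packing and sorting the rows gives the required order.

Top and bottom factors are generated in the same way, with one lookup in $I$ for $G_0$. The transition factors do not depend on $t$, so there are only $O(1)$ distinct tables. Each position of the listing computes from its index which domain size or table entry it needs, and looks it up. Lemma 4.2 gives the bounds on $\Gamma$. ∎

## 6 The lower bounds

Decreasing $\varepsilon$ only weakens the hypotheses on the plans. In proving Theorems 2.1–2.3 we may therefore assume that $\varepsilon$ is rational and $\varepsilon\le\min(1,k-1)$.

### 6.1 Shrinking a computation

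Given $(\Pi,I)$, apply Theorem 5.4 and construct the assumed plan for $\Lambda_T$ and $N$. Let its parameters be $r_*,P_*,w_*$. Run $\Gamma$ and then the plan, using the output of $\Gamma$ as the plan's table.

By Lemma 4.2(a), this is a computation $(\Pi',I')$ with the same answer, and with
$$r'=O(r_*),\qquad P'=O(TN+P_*),\qquad w'=O(w+\log(TN)+w_*).\tag{3}$$
We call this transformation a *shrinking step*. The step constructs the new program but does not execute it.

The step has *overhead* $Q$ if it takes time at most $Q(|I|+1)$ and satisfies
$$P'\le Q\,W^{1-\varepsilon/k},\qquad r'w'\le Q,\qquad |I'|\le|I|+Q.\tag{4}$$

We start from exhaustive search for an $h$-clique, where $h\ge3$. The table is the adjacency matrix, and $n$ is its number of entries. Each vector entry decodes its index as $h$ vertices and looks up all pairs. A sort then determines whether any entry succeeded. For $n$ above an absolute constant, this computation has
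$$P\le n^h,\qquad r=O(h^2),\qquad w=O(h\log n).$$

Put $\tau=\lceil2h/\varepsilon\rceil$. Call a step *cheap* if its overhead is at most $n^{\varepsilon/2}/\tau$.

**Lemma 6.1.** Starting from the clique computation, apply shrinking steps while $P>(2n)^k$.

(a) If $i\le\tau$ and the first $i-1$ steps are cheap, then step $i$, if performed, has $W\le n^h$.

(b) If each of the first $\tau$ steps that is performed is cheap, the process stops within $\tau$ steps. The answer can then be found in time $h^{O(1)}n^D$, where $D$ depends only on $k$.

*Proof.* During $\tau$ cheap steps, the table has at most $2n$ entries. So whenever a step is performed, $W=P$ and $P^{\varepsilon/k}\ge n^\varepsilon$. By (4), a cheap step gives $P'\le Pn^{-\varepsilon/2}$. This proves (a) and the bound on the number of steps.

The steps together take time $O(n^2)$. The final program has $P\le(2n)^k$. It also has $rw\le n$, unless it is the initial program. Execute it sequentially, in time $rPw^{O(1)}$. ∎

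### 6.2 Boolean ladders

*Proof of Theorem 2.1.* Take $B=2$, so that $u=2rw$. Since $W^{1/k}<2^w$, Theorem 5.4 gives $T,\log N\le u^{O(1)}$. The construction time, depth and word length of the assumed plan are therefore $u^{O(1)}$. As $k-\varepsilon\ge1$, (3) gives
$$P'\le u^{O(1)}N^{k-\varepsilon}\le u^{O(1)}W^{1-\varepsilon/k}.$$
Hence there is a constant $b\ge2$ such that the step has overhead $u^b$ and the new value of $u$ is at most $u^b$. If the initial value is $u_0$, step $i$ has overhead at most $u_0^{\,b^i}$.

For the clique computation, $u_0=O(h^3\log n)$. So there is a computable $n_0(h)$ such that the first $\tau$ steps are cheap for all $n\ge n_0(h)$. For these $n$ apply Lemma 6.1, and for smaller $n$ use exhaustive search. This is a fixed-parameter algorithm for Clique, which is W[1]-complete.

For 3-SAT on $n$ variables, start with the program that tests all assignments. It has an empty table, $P=2^n$, and $u_0=n^{O(1)}$. After $i$ steps the table has at most $2u_0^{\,b^i}$ entries. By (4), the successive values of $W$ satisfy
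$$\log W_i\le(1-\varepsilon/k)\log W_{i-1}+O(b^i\log n).$$
It follows that
$$\log W_i\le(1-\varepsilon/k)^i\,n+O(b^i\log n).$$
Take $i=\lfloor\frac12\log_bn\rfloor$. Both terms are $O(n^{1-\gamma})$ for some $\gamma>0$. Constructing and executing the resulting program takes time $2^{O(n^{1-\gamma})}$. ∎

*Proof of Theorem 2.3(a).* Choose $h\ge3$ such that $h$-Clique has no $O(n^D)$-time algorithm, with $D$ from Lemma 6.1.

Suppose the stated plans exist for some $\delta\le1$. The preceding calculation now bounds the overhead, and the next value of $u$, by $O((uW^\delta)^b)$. Here $b\ge2$ depends only on $H$ and $C$.

Choose $\delta=\varepsilon/(8hb^\tau)$. We show by induction that the first $\tau$ steps are cheap for large $n$. If the steps before step $i$ are cheap, Lemma 6.1(a) gives $W\le n^h$ up to and including step $i$. Its overhead is therefore at most
$$n^{h\delta(b+\cdots+b^i)+o(1)}\le n^{\varepsilon/4+o(1)}.$$
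So it is cheap too. Lemma 6.1(b) now contradicts the choice of $h$. ∎

### 6.3 Numeric ladders

Here the dependence on the query may be enormous, so the ladder height must stay bounded as $n$ grows. We achieve this by taking a large base $B$.

*Proof of Theorem 2.2.* We may assume $f$ is nondecreasing. Put $\eta=\varepsilon/(4ak)$, and let $B$ be the least power of two with $B\ge n^\eta$. Write $O_h$ for bounds whose constants are computable from $h$.

We claim that during the first $\tau$ steps, $r=O_h(1)$ and $w=O_h(\log n)$. This holds for the clique computation. Suppose it holds before a step. Then
$$\log_BW\le\frac{kw}{\eta\log n}=O_h(1).$$
Theorem 5.4 gives $T=O_h(1)$ and $\log N=O_h(\log n)$. Since $f$ is computable, (3) proves the claim after the step.

Consequently $u=O_h(n^\eta\log n)$, and
$$P'=O_h(N^{k-\varepsilon})=O_h\big(u^{ak}W^{1-\varepsilon/k}\big).$$
Including the time to construct the plan, each step has overhead at most $n^{\varepsilon/4}(\log n)^{O_h(1)}$. Thus the steps are cheap for all $n$ above a computable threshold. Lemma 6.1 again gives a fixed-parameter algorithm for Clique. ∎

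*Proof of Theorem 2.3(b).* Suppose every numeric ladder has plans of the stated kind. Let $f(T)$ be a nondecreasing bound on their constants, not necessarily computable. For fixed $h$, the preceding proof uses only finitely many heights $T$. Their plan constructors can be included in one algorithm. So $h$-Clique is solvable in time $O(n^D)$ for every fixed $h$, a contradiction. ∎

### 6.4 The corollaries

*Proof of Corollary 2.4.* Choose $H$ with $\rho^*(H)=k$, and assume $\varepsilon\le k-1$. By Lemma 4.1 the PRAM evaluates the Boolean ladders over $H$. Lemma 4.2(c) turns it into plans satisfying Theorem 2.1 with $\varepsilon/2$ in place of $\varepsilon$. ∎

*Proof of Corollary 2.5.* Apply Lemma 4.2(c), and then Theorem 5.4 with $B=2$. We obtain $T\le P^{o(1)}$ and $N\le P^{1/k+o(1)}$. Execute $\Gamma$ sequentially and pass its output to the assumed evaluator. The total time is
$$P^{o(1)}\big(N+N^{k-\varepsilon}\big)\le P^{1-\varepsilon/k+o(1)}.\qquad∎$$

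## 7 Concluding remarks

The lower bounds concern the worst queries of each width. Individual queries can still be accelerated, as Example 1.1 and the PANDA algorithm [2] show. Unless FPT = W[1], however, no deterministic low-depth method in our model gives a fixed polynomial saving on all queries of a given width.

The proof needs more than one aggregate. Each level of a ladder combines several entries of one intermediate factor nonlinearly, whereas a single-semiring query is linear in each factor. Whether single-semiring queries admit the same lower bound remains open.

Two restrictions on the algorithms also remain. A randomized plan may use more random bits than the factors can store. A deep sequential algorithm produces a ladder too tall to iterate. Removing the second restriction would give the exact worst-case sequential exponent of FAQ evaluation from FPT ≠ W[1] alone.
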